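# Elliptic boundary control with gradient dependent boundary conditions – a necessary and sufficient condition for the existence of optimal solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study elliptic boundary control problems on $C^1$ domains with an integral control cost and a compact connected control set. The boundary nonlinearity is Lipschitz and nonincreasing in the state. It may also depend on the tangential gradient, in a bounded and Lipschitz way, without smallness or convexity. We compute the relaxed cost and characterize the problems that are solvable for every continuous state functional. In the plane, for nonlinearities strictly monotone in a scalar control, solvability for all state functionals and right-hand sides is equivalent to subharmonicity of the reduced cost. For control-affine problems we give an explicit sufficient condition in every dimension. An example shows that the planar criterion is not sufficient in higher dimensions.

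**Keywords:** boundary control, nonlinear oblique boundary conditions, existence theory, relaxation, subharmonic functions

## 1. Introduction

An existence proof for a control problem has to deal with oscillating minimizing sequences. For the boundary condition $\partial_{\nu_A}w=b(w,u)$, Eppler and Unger (1997) did this in two cases: $b$ is affine in $u$ and the control cost is convex (their Theorem 4.1), or $b$ is general and there is no control cost (their Theorem 4.2). For integral costs, both are instances of the Filippov–Cesari condition, which requires the least cost of producing a flux $v$ to be convex in $v$. We refer to Cesari (1983), Papageorgiou (1991), and Li and Yong (1995).

Later work has weakened several hypotheses. Lou (2003) and Mazari and Privat (2021) use special structure in place of convexity. Casas and Wachsmuth (2022) remove the control bounds, and Vexler (2026) admits nonmonotone equations. In these papers the nonlinear terms are of lower order in the state. Closer to our question, Li and Lou (2010) give a sufficient Cesari-type condition, based on homogenization, for controls in the leading coefficients.

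In this paper $b$ also depends on the tangential gradient $\nabla_\Gamma w$. Uncontrolled problems of this type in the disc were studied by von Wolfersdorf (1984). The tangential gradient has the same order as the flux, so it oscillates with the control and converges only weakly. Convexity of the cost in the flux then no longer ensures existence. Joint convexity in flux and gradient is too strong, since the set of attainable pairs is in general not convex.

Under assumptions (A1)–(A6) below we prove the following.

* Optimal controls exist for every continuous state functional if and only if, along the admissible states, no periodic control pattern is cheaper than the best constant control with the same mean flux (Theorem 4.1).
* For $n=2$ and $b$ strictly monotone in a scalar control, existence for all state functionals and right-hand sides is equivalent to *subharmonicity* of the least cost as a function of tangential derivative and flux (Theorem 4.2).
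* For every $n$, if $b=b_1u+b_2$ and the second derivatives of $b_2$ in the gradient are bounded by $\kappa$, the condition $h_{uu}\ge(n-1)\kappa|b_1||h_u|$ on the cost integrand is sufficient (Theorem 4.3). The factor $n-1$ is sharp for $n=2$ and cannot be replaced by $1$ for $n\ge3$.

The first result contains Theorem 4.2 of Eppler and Unger, their Theorem 4.1 for integral costs, and the Filippov–Cesari theorem for their state equation.

Several ideas come from elsewhere. The cell condition is modelled on the quasiconvexity of Morrey (1952). The relation between holomorphic boundary values and subharmonic functions is that of Jensen measures; see Bu and Schachermayer (1992). Our example uses three waves and a cubic term, as does Šverák (1992). Estimates for cone-valued fields are studied by Guerra, Raiţă and Schrecker (2021) and Gennaioli and Rindler (2026). Deriving a maximum principle from an estimate for nonnegative adjoint solutions follows Fabes and Stroock (1984). Section 3 and Lemma 4.1 serve as tools; our contribution is the treatment of control costs in Theorems 4.1–4.3.

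## 2. Preliminaries

The problem is to minimize
$$\Phi(w,u)=G(w)+H(w,u),\qquad H(w,u)=\int_\Gamma h(x,w,u)\,dS,\tag{1}$$
subject to
$$Aw=f\ \text{ in }\Omega,\qquad \partial_Aw=b(x,w,\nabla_\Gamma w,u)\ \text{ on }\Gamma,\tag{2}$$
$$u\in\mathcal U^{ad}=\{u:\Gamma\to U\text{ measurable}\}.\tag{3}$$
Here $G$ is a functional on $C(\overline\Omega)$. The following hypotheses hold throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^1$ boundary $\Gamma$, outer normal $\nu$ and tangent spaces $T_x$. We put $d=n-1$.

**(A2)** $U\subset\mathbb R^l$ is nonempty, compact and connected.

**(A3)** $h$ is a Carathéodory function, and $\sup_{|w|\le R,\,u\in U}|h(\cdot,w,u)|$ is integrable for every $R$.

**(A4)** $Aw=-\operatorname{div}(\mathbf a\nabla w)+a_0w$. The matrix $\mathbf a$ is Lipschitz and uniformly positive definite, with symmetric part $\mathbf a^s$ and skew part $\mathbf a^a$. Further, $a_0\in L_\infty(\Omega)$ and $\operatorname{ess\,inf}a_0>0$. The flux $\partial_Aw=\mathbf a\nabla w\cdot\nu$ is understood weakly.

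**(A5)** $b:\Gamma\times\mathbb R\times\mathbb R^n\times U\to\mathbb R$ is a Carathéodory function, nonincreasing in $w$. For some $L\ge1$,
$$|b(x,w,s,u)-b(x,w',s',u)|\le L(|w-w'|+|s-s'|),\qquad |b(x,0,s,u)|\le L.$$

**(A6)** $f\in L_r(\Omega)$ with $r>n/2$.

We use two known results on linear problems.

**(F1)** For $g\in L_r(\Omega)$ and $v\in L_t(\Gamma)$ with $r>n/2$, $t>d$, the solution of $Az=g$, $\partial_Az=v$ is bounded in $H^1(\Omega)\cap C^\alpha(\overline\Omega)$, for some $\alpha>0$, by the norms of the data (Eppler and Unger, 1997, Lemma 3.1). For $g=0$ we write $z=Kv$.

**(F2)** Let $\delta=\operatorname{dist}(\cdot,\Gamma)$ and $F^*(x)=\sup\{|F(z)|:z\in\Omega,\ |z-x|<2\delta(z)\}$. Let $\mathcal Nv$ be the mean-zero solution of $\operatorname{div}(\mathbf a\nabla w)=0$ whose flux is $v$ minus its mean. Then, if $t<\infty$ and either $t\ge2$ or $t>d$,
$$\|(\nabla\mathcal Nv)^*\|_t\le C_t\|v\|_t .$$
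This is Theorem 2.11 of Dindoš, Pipher and Rule (2017), combined with interior gradient estimates. Its smallness conditions on the local Lipschitz constant of $\Gamma$ and on the Carleson norm of the coefficients follow from (A1) and (A4).

Other apertures in $F^*$ give equivalent norms. We also recall the standard bounds
$$\|\nabla_\Gamma w\|_t+\sup_\Omega\delta^{d/t}|\nabla w|+\eta^{-1/t}\|\nabla w\|_{L_t(\{\delta<\eta\})}\le C\|(\nabla w)^*\|_t.\tag{4}$$
Thus $T=\nabla_\Gamma\mathcal N$ is bounded in $L_t(\Gamma)$ for $2\le t<\infty$. For $p>n$ put
$$X_p=\{z\in H^1(\Omega):Az\in L_p(\Omega),\ \partial_Az\in L_p(\Gamma)\},$$
with norm $\|Az\|_p+\|\partial_Az\|_p$. States are sought in
$$Y=\{w\in H^1(\Omega):Aw=f,\ \partial_Aw\in L_\infty(\Gamma)\}.$$

**LEMMA 2.1** *Let $p>n$ and let $\zeta$ be smooth.*

*(a) If $0\le\zeta\le1$ and $2\le t<\infty$, then $\|(\nabla(\zeta\mathcal Nv))^*\|_t\le C\|v\|_t+C_\zeta\|\mathcal Nv\|_{H^1}$, with $C$ independent of $\zeta$.*

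*(b) $\|z\|_{C^{1-d/p}(\overline\Omega)}+\|\nabla_\Gamma z\|_p\le C\|z\|_{X_p}$. Elements of $Y$ have traces in $W^1_t(\Gamma)$ for some $t>1$.*

*(c) If $v_k\rightharpoonup0$ in $L_p(\Gamma)$, then $\mathcal Nv_k$ and $Kv_k$ tend to $0$ uniformly. Moreover, $\nabla_\Gamma Kv_k-Tv_k$ and $T(\zeta v_k)-\zeta Tv_k$ tend to $0$ in $L_p$.*

**Proof:** (a) Put $w=\mathcal Nv$. Integration along inward segments of length $\eta$ and interior estimates give $\|w^*\|_t\le C\eta\|v\|_t+C_\eta\|w\|_{H^1}$. Choose $\eta$ with $\eta\|\nabla\zeta\|_\infty\le1$.

(b) Extend $\mathbf a$ to a large ball, and solve $-\operatorname{div}(\mathbf a\nabla z_0)=(Az-a_0z)\chi_\Omega$ there in $W^2_p\subset C^1$ (Gilbarg and Trudinger, 1983, Theorem 9.15). Then $z-z_0$ differs by a constant from $\mathcal N(\partial_Az-\partial_Az_0)$. Apply (F1), (F2) and (4). For $z\in Y$ the same argument applies with $z_0\in W^2_r$, whose gradient has a trace in some $L_t(\Gamma)$, $t>d$.

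(c) The operator $\mathcal N:L_2(\Gamma)\to H^1(\Omega)$ is compact. Hence (4) and interior estimates give $\mathcal Nv_k\to0$ in $W^1_p(\Omega)$. It follows that $Kv_k-\mathcal Nv_k$ and $\zeta\mathcal Nv_k-\mathcal N(\zeta v_k)$ tend to $0$ in $X_p$. Now use (b). □

On $\mathbb T=\mathbb R^d/\mathbb Z^d$ let $\Lambda=(-\Delta)^{1/2}$. For $\tau\in\mathbb R^d$ put $R_\tau=\nabla(\Lambda+\tau\cdot\nabla)^{-1}$, with $R_\tau1=0$. Its multiplier $ik/(|k|+i\tau\cdot k)$ is smooth and homogeneous of degree zero. Therefore $R_\tau$ is bounded in $L_p$, $1<p<\infty$, and its commutators with continuous functions are compact.

If $v_k\rightharpoonup^*0$ in $L_\infty$ and $D$ is measurable, then
$$T(\chi_Dv_k)-\chi_DTv_k\to0\ \text{ in }L_2,\quad\text{and likewise for }R_\tau.\tag{5}$$
This follows from the compactness of the commutators by approximating $\chi_D$ in $L_4$ by smooth functions.

All measurable selections below are instances of Filippov's lemma and the measurable minimum theorem (Rockafellar and Wets, 1998, Chapter 14).

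## 3. The weak solution of the state equation

Since $L$ is not small, (2) cannot be solved by contraction. We use a maximum principle, which rests on part (a) of the next lemma. Part (b) will give the explicit conditions of Section 4.

**LEMMA 3.1** *(a) For every $L'$ there is $q_0>1$ such that, for $1<q\le q_0$, $|\tau|\le L'$ and $m,\mu\in L_q(\mathbb T)$ with $|\mu|\le L'm$,*
$$\|m\|_q\le C\|m-R_\tau^*\mu\|_q .$$
*(b) For all $\varphi\in C^\infty(\mathbb T)$ and $\tau\in\mathbb R^d$,*
$$\int_{\mathbb T}\exp\Big(\Lambda\varphi+\tau\cdot\nabla\varphi-\frac{|\nabla\varphi|^2}{2d}\Big)d\xi\ge1 .$$

**Proof:** We begin with a computation common to both parts. Let $m>0$, $e>0$ and $\mu$ be smooth, with $\Lambda e=\Lambda m-\operatorname{div}\mu$. Extend them as bounded harmonic functions to $\mathbb T\times\{y>0\}$. Then $m_y+\operatorname{div}\mu=e_y$, where $\operatorname{div}$ and $\nabla'$ act in $\xi$. All derivatives decay exponentially. Put $\rho=\mu/m$, $\beta=q-1\in(0,1/3]$, and
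$$I=\iint y\,m^{q-2}|\nabla m|^2,\qquad J=\iint y\,m^q|\nabla\rho|^2,\qquad E=\iint y\,m^{q-2}|\nabla e|^2 .$$
Let $\bar m$ be the mean of $m$. Green's formula and integration by parts give
$$\begin{aligned}q\beta I&=\int_{\mathbb T}m^q-\bar m^q=-\iint(m^q)_y=-\beta\iint\rho\cdot\nabla'm^q-q\iint m^\beta e_y\\&=\beta\iint y\big(\rho_y\cdot\nabla'm^q-(m^q)_y\operatorname{div}\rho\big)+q\iint y\,\nabla m^\beta\cdot\nabla e .\end{aligned}$$
By the Cauchy–Schwarz inequality,
$$\sqrt I\le\sqrt{dJ}+\sqrt E.\tag{6}$$
Since $m$ and $m\rho$ are harmonic and $4\beta\le q$,
$$\Delta(m^q|\rho|^2)=2m^q|\nabla\rho|^2+2\beta m^\beta\nabla m\cdot\nabla|\rho|^2+q\beta m^{q-2}|\nabla m|^2|\rho|^2\ge m^q|\nabla\rho|^2.\tag{7}$$

(a) First let $\tau=0$ and $e=m-R_0^*\mu$. Reverse the sign of $\mu$, add $|e|+\eta$ with small $\eta>0$ to both $m$ and $e$, and mollify. This reduces the claim to the situation above, with $e\le2m$.

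Then $q\beta E\le2q\beta\iint y\,e^{q-2}|\nabla e|^2\le2\|e\|_q^q$, and (7) gives $J\le L'^2\|m\|_q^q$. As $m$ and $e$ have the same mean, (6) yields
$$\|m\|_q^q\le5\|e\|_q^q+2dq\beta L'^2\|m\|_q^q .$$
The last term is absorbed for small $\beta$. For general $\tau$, the function $e=m-R_\tau^*\mu$ satisfies $m-R_0^*(\mu-\tau m)=e+R_0^*(\tau e)$. Apply the case $\tau=0$ with $2L'$.

(b) Put $\omega=\nabla\varphi/d$. For smooth $\psi$, the function $\Lambda\psi+(\tau-\omega)\cdot\nabla\psi$ is nonpositive at a minimum of $\psi$. By the Hahn–Banach theorem, some probability measure $\pi$ annihilates all these functions.

Let $m$ and $\mu$ be the convolutions of $\pi$ and $(\tau-\omega)\pi$ with the heat kernel at time $\eta$. The computation above applies with $e=1$. Let $q\downarrow1$ in $\beta^{-1}(\int m^q-1)\le qdJ$, and use $\Delta(m|\rho-\tau|^2)=2m|\nabla\rho|^2$. We obtain
$$\int m\log m\le d\iint y\,m|\nabla\rho|^2\le\frac d2\int m|\rho-\tau|^2\le\frac d2\int|\omega|^2d\pi .$$
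The exponent $F$ in (b) satisfies $\int F\,d\pi=\frac d2\int|\omega|^2d\pi$. Jensen's inequality gives
$$\log\int e^F\ge\int mF-\int m\log m\ge\int mF-\int F\,d\pi,$$
and the right side tends to $0$ with $\eta$. □

Next we compare $T$ with $R_\tau$. For $x_0\in\Gamma$ choose a matrix $\mathbf B$ with $\mathbf B\mathbf B^\top=\mathbf a^s(x_0)$ such that, near $0$, the set $\mathbf B^{-1}(\Omega-x_0)$ is the epigraph of a $C^1$ function $\gamma$ with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. Put
$$\theta(\xi)=x_0+\mathbf B(\xi,\gamma(\xi)),\quad dS=|\det\mathbf B|\,j\,d\xi,\quad \Sigma=\mathbf B^{-1}\mathbf a^a(x_0)\mathbf B^{-\top},\quad\tau_i=-\Sigma_{ni}.$$
We use $\theta$ on a small ball, regarded as a subset of $\mathbb T$, on which $|\nabla\gamma|\le1$. Then $\tau$, $j^{\pm1}$ and the bi-Lipschitz constant of $\theta$ are bounded independently of $x_0$.

**LEMMA 3.2** *Let $2\le p<\infty$ and $\varepsilon>0$. There is a smooth cut-off $\zeta$, equal to $1$ near $x_0$, such that*
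$$\mathcal Ev=\nabla\big((\zeta\mathcal Nv)\circ\theta\big)-R_\tau\big(j\,(\zeta v)\circ\theta\big)$$
*is the sum of a compact operator and an operator of norm at most $\varepsilon$ from $L_p(\Gamma)$ to $L_p(\mathbb T)^d$.*

**Proof:** We use the Dahlberg–Kenig–Nečas–Stein change of variables and weighted integrations by parts, as in Dindoš, Pipher and Rule (2017). Given small $\epsilon>0$, modify $\gamma$ away from $0$ so that $\|\nabla\gamma\|_\infty\le\epsilon$. With a mollifier $\varrho_y$, set
$$\Theta(\xi,y)=x_0+\mathbf B\big(\xi,\ y+(\varrho_y*\gamma)(\xi)\big).$$
The transformed matrix is $\tilde{\mathbf a}=|\det\mathbf B|^{-1}|\det D\Theta|\,D\Theta^{-1}(\mathbf a\circ\Theta)D\Theta^{-\top}$.

On a small half-ball, $|\tilde{\mathbf a}-\mathrm{Id}-\Sigma|\le C\epsilon$, and $y|\nabla\tilde{\mathbf a}|^2d\xi\,dy$ is a Carleson measure of norm at most $C\epsilon^2$. Indeed, $\nabla\mathbf a$ is bounded, and $yD^2\Theta$ consists of convolutions of $\nabla\gamma$ with dilated mean-zero test functions (Stein, 1993, Chapter IV). Take $0\le\zeta\le1$ with support in $\overline\Omega$ contained in the image of this half-ball.

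Let $v$ have mean zero, and put
$$w=\mathcal Nv,\quad W=(\zeta w)\circ\Theta,\quad\varphi=W(\cdot,0),\quad V=(\tilde{\mathbf a}-\mathrm{Id}-\Sigma)\nabla W.$$
Then $-\Delta W=\operatorname{div}V+F$, with the full divergence and $\|F\|_2\le C_\zeta\|w\|_{H^1}$. The transformed flux is $\hat v=j(\zeta v+w\partial_A\zeta)\circ\theta$.

Write $S=\|(\nabla(\zeta w))^*\|_2+\|F\|_2$ and $I_\eta=\iint(y-\eta)^+|D^2W|^2$. The latter is finite for $\eta>0$. Carleson's embedding theorem gives
$$\iint(y-\eta)^+|\nabla V|^2\le C\epsilon^2(I_\eta+S^2).$$
Further,
$$\iint(y-\eta)^+|\nabla\nabla'W|^2=\tfrac12\|\nabla'W(\cdot,\eta)\|_2^2+\iint(y-\eta)^+\Delta'W\,\Delta W .$$
With $W_{yy}=\Delta W-\Delta'W$, this implies $I_\eta\le CS^2+C\epsilon^2I_\eta$. For small $\epsilon$ we conclude that $\iint y|\nabla V|^2\le C\epsilon^2S^2$.

Now test the equation with the harmonic extension $\Psi$ of a trigonometric polynomial $\psi$:
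$$\int_{\mathbb T}(\Lambda\varphi+\tau\cdot\nabla\varphi-\hat v)\psi=\iint F\Psi-\iint V\cdot\nabla\Psi .$$
Write $V=(V',V_n)$. Integrating by parts in $y$, and then in $\xi$, gives
$$-\iint V\cdot\nabla\Psi=\iint y\big(V_y\cdot\nabla\Psi-\Psi_y\operatorname{div}V'+\nabla'V_n\cdot\nabla'\Psi\big).$$
Since $\iint y|\nabla\Psi|^2\le\|\psi\|_2^2$, we find $\|\nabla\varphi-R_\tau\hat v\|_2\le C\epsilon S+C\|F\|_2$. By Lemma 2.1(a),
$$\|\mathcal Ev\|_2\le C\epsilon\|v\|_2+C_\zeta\|w\|_{H^1},\qquad\|\mathcal Ev\|_{2p}\le C\|v\|_{2p}+C_\zeta\|w\|_{H^1}.$$

Let $\Pi$ be the averaging projection on a fine finite partition of $\Gamma$. By compactness, $\|\mathcal N(1-\Pi)\|_{L_2\to H^1}$ can be made arbitrarily small. The Riesz–Thorin theorem then gives $\|\mathcal E(1-\Pi)\|_{L_p\to L_p}\le C\epsilon^{1/(p-1)}$, while $\mathcal E\Pi$ has finite rank. □

**LEMMA 3.3** *There are $p>n$ and $C$ such that for every $g\in L_p(\Gamma)$ some $\psi\in X_p$ satisfies*
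$$\psi\ge0,\qquad A\psi\ge0,\qquad\partial_A\psi\ge L|\nabla_\Gamma\psi|+|g|,\qquad\|\psi\|_{X_p}\le C\|g\|_p .$$

**Proof:** We first show that, for large $p$ and $q=p/(p-1)$,
$$\|m\|_q\le C_1(\|m-T^*\mu\|_q+\|m\|_1)\quad\text{whenever }m\in L_q(\Gamma),\ |\mu|\le Lm.\tag{8}$$
Otherwise there are such pairs with $\mu_k$ tangential, $\|m_k\|_q=1$, $\|m_k\|_1\to0$ and $m_k-T^*\mu_k\to0$. Both sequences tend weakly to $0$.

Fix $x_0$, take $\zeta$ from Lemma 3.2, and let $\zeta_0\ge0$ be smooth, positive at $x_0$ and supported in the interior of $\{\zeta=1\}$. By Lemma 2.1(c) and duality, $\zeta_0m_k-T^*(\zeta_0\mu_k)\to0$. Define
$$\tilde m_k=(\zeta_0m_k)\circ\theta,\qquad D\theta\,\tilde\mu_k=j(\zeta_0\mu_k)\circ\theta .$$
Then $|\tilde\mu_k|\le L'\tilde m_k$ and $|\tau|\le L'$, with $L'$ depending only on $L$ and $\mathbf a$. This determines the choice of $p$ through Lemma 3.1(a).

For $\|\phi\|_{L_p(\mathbb T)}\le1$, test with the function $v$ given by $j\,v\circ\theta=(\zeta\circ\theta)\phi$. Uniformly in $\phi$,
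$$\int_{\mathbb T}\tilde m_k\phi-\tilde\mu_k\cdot\big(R_\tau((\zeta\circ\theta)^2\phi)+\mathcal Ev\big)\to0 .$$
Lemma 3.2 and the compactness of the commutator give $\|\tilde m_k-R_\tau^*\tilde\mu_k\|_q\le C\varepsilon\|\tilde m_k\|_q+o(1)$. For small $\varepsilon$, Lemma 3.1(a) forces $\tilde m_k\to0$. A finite covering of $\Gamma$ contradicts $\|m_k\|_q=1$, and (8) follows.

Now let $\|g\|_p=1$. We claim that the weakly compact convex set $\{(v+C_1-|g|,Tv):\|v\|_p\le C_1\}$ meets the closed convex cone $\{(t,s):t\ge L|s|\}$. If not, separation gives $(m,\mu)$ with $|\mu|\le Lm$ and
$$C_1\|m-T^*\mu\|_q+C_1\|m\|_1<\int m|g|,$$
contrary to (8). Thus $v+C_1\ge L|Tv|+|g|$ for some $v$ with $\|v\|_p\le C_1$.

Mollify a $C^1$ defining function of $\Omega$, multiply it by a large constant, and add a larger one. This gives a smooth $\chi$ with $\chi\ge1$, $A\chi\ge1$ and $\partial_A\chi\ge L|\nabla_\Gamma\chi|+1$. Take $\psi=\mathcal Nv+C_2\chi$ with $C_2$ large. □

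This $p$ is fixed from now on.

**THEOREM 3.1** *Let $O$ be relatively open in $\overline\Omega$, $z\in X_p$ and $g\in L_p(\Gamma)$. Suppose that $Az\le0$ in $O\cap\Omega$, that $\partial_Az\le L|\nabla_\Gamma z|+g$ a.e. on $O\cap\Gamma$, and that $z\le0$ on the relative boundary of $O$. Then $z\le C\|g\|_p$ in $O$, where $C=C(\Omega,A,L)$.*

**Proof:** Choose a tangential field $\omega$ with $|\omega|\le L$ and $\omega\cdot\nabla_\Gamma z=L|\nabla_\Gamma z|$. Approximate $\omega\otimes\nu-\nu\otimes\omega$ a.e. on $\Gamma$ by smooth skew matrices $\mathbf c_i$ of operator norm at most $L$. Put $\omega_i=\mathbf c_i\nu$ and $g_i=|g|+|\omega-\omega_i||\nabla_\Gamma z|$, so that $g_i\to|g|$ in $L_p$.

Let $\psi_i$ correspond to $g_i$ by Lemma 3.3. Then $Z=z-\psi_i$ satisfies $AZ\le0$ and $\partial_AZ\le\omega_i\cdot\nabla_\Gamma Z$ in $O$. Suppose that $k_0=\sup_OZ>0$, and test with $Z_k=(Z-k)^+\chi_O$ for $0<k<k_0$. Since $\mathbf c_i$ is skew, Stokes' formula gives
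$$c\|Z_k\|_{H^1}^2\le\tfrac12\int_\Gamma\mathbf c_i\nu\cdot\nabla_\Gamma Z_k^2=\int_\Omega Z_k\operatorname{div}\mathbf c_i\cdot\nabla Z_k\le C_i\,|O\cap\{k<Z<k_0\}|^{\alpha}\|Z_k\|_{H^1}^2$$
for some $\alpha>0$, by Sobolev's inequality. This is impossible for $k$ close to $k_0$. Hence $z\le\psi_i\le C\|g_i\|_p$ in $O$, and we let $i\to\infty$. □

**LEMMA 3.4** *(a) Let $g\in L_\infty(\Gamma)$ be positive on a set of positive measure. There are a ball $B$ centred at some $x_0\in\Gamma$ and $\psi\in X_p$ such that $\psi(x_0)>0$, $\psi<0$ on $\overline\Omega\cap\partial B$, $A\psi\le0$ in $\Omega\cap B$, and*
$$\partial_A\psi+L(|\psi|+|\nabla_\Gamma\psi|)\le g\quad\text{on }\Gamma\cap B .$$
*(b) Let $\beta(x,w,s)$ satisfy (A5), and let $w_k,w\in Y$ with $w_k\to w$ uniformly. If $\partial_Aw_k\le\beta(x,w_k,\nabla_\Gamma w_k)$ for all $k$, then $w$ satisfies this inequality too. The same holds for the reverse inequality.*

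**Proof:** (a) Let $x_0$ be a Lebesgue point with $g(x_0)>0$, and let $B$ have radius $r$. Let $\psi_r$ correspond to $g_r=|g-g(x_0)|\chi_B$ by Lemma 3.3. Since $\|g_r\|_p=o(r^{d/p})$, Lemma 2.1(b) gives $\psi_r-\psi_r(x_0)=o(r)$ on $\overline\Omega\cap\overline B$.

Put $P_0(X)=\frac12-|X|^2+C_0(X_0^2-X_0)$, where $X_0=-X\cdot\nu(x_0)$ and $C_0$ is so large that $\mathbf a:D^2P_0\ge1$. Define
$$\psi=\eta rP_0\big((x-x_0)/r\big)-\psi_r+\psi_r(x_0).$$
On $\overline\Omega\cap\partial B$ we have $\psi\le-\eta r/2+o(r)$. In $B$ we have $A\psi\le-\eta/r+O(1)$ and
$$\partial_A\psi+L(|\psi|+|\nabla_\Gamma\psi|)\le C\eta+o(1)-g_r .$$
Choose $\eta>0$ with $C\eta<g(x_0)$, and then $r$ small.

(b) If the claim fails, apply (a) to $g=\partial_Aw-\beta(x,w,\nabla_\Gamma w)$. The function $z=w_k-w+\psi$ satisfies $\partial_Az\le L|\nabla_\Gamma z|+L\|w_k-w\|_\infty$ on $\Gamma\cap B$. For large $k$, Theorem 3.1 gives $z(x_0)\le C\|w_k-w\|_\infty$. This contradicts $\psi(x_0)>0$. A change of signs gives the reverse case. □

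**THEOREM 3.2** *For every $u\in\mathcal U^{ad}$, problem (2) has a unique solution $w(u)\in Y$. These states are uniformly bounded, and for every $\hat w\in Y$*
$$\|\hat w-w(u)\|_\infty\le C\|\partial_A\hat w-b(x,\hat w,\nabla_\Gamma\hat w,u)\|_p,\tag{9}$$
*with $C$ independent of $u$ and $f$.*

**Proof:** Apply Theorem 3.1 to $z=\pm(\hat w-w(u))$ on $\{z>0\}$. This gives (9), and hence uniqueness.

By (A5), $b\operatorname{sign}w\le L$. Comparison with the solution of $Az=|f|$, $\partial_Az=L$ therefore bounds every state by a constant $R$. The bound persists if the argument $w$ of $b$ is truncated at $\pm R$. For the existence proof we may thus assume $|b|\le M:=L(1+R)$.

We use Perron's method. By (F1) and Lemma 3.4(b), the nonempty set
$$\mathcal S=\{w\in Y:-M\le\partial_Aw\le b(x,w,\nabla_\Gamma w,u)\}$$
is compact in $C(\overline\Omega)$. Let $w$ maximize $\int_\Gamma w$ over $\mathcal S$. Suppose that $g=b(x,w,\nabla_\Gamma w,u)-\partial_Aw$ is not zero, and take $\psi$ and $B$ from Lemma 3.4(a). Then $w+\psi$ satisfies the upper inequality in the definition of $\mathcal S$ on $\Gamma\cap B$.

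We restore the lower inequality by a Lewy–Stampacchia argument, with the continuous obstacle $\vartheta=w+\psi^+\chi_B$. Let $\varsigma(t)$ be $1-2t$ truncated at $\pm1$. The monotone problem
$$Aw_\eta=f,\qquad\partial_Aw_\eta=M\varsigma\big((w_\eta-\vartheta)/\eta\big)$$
has a solution for each $\eta>0$. Testing with $(w-w_\eta)^+$, and then with $(w+\psi-w_\eta)^+\chi_B$, gives $w_\eta\ge\vartheta$. A uniform limit $\hat w\in Y$ as $\eta\to0$ satisfies $\hat w\ge\vartheta$, $|\partial_A\hat w|\le M$, and $\partial_A\hat w=-M$ on $\{\hat w>\vartheta\}$.

Let $Z=\hat w-w$ on $\overline\Omega$, or $Z=\hat w-w-\psi$ on $\overline\Omega\cap B$. In both cases $Z\ge0$ and $AZ\ge0$. Test with $\zeta(1-Z/\eta)^+$, where $\zeta\ge0$ is a cut-off, discard the nonpositive quadratic gradient term, and let $\eta\to0$. We obtain $\partial_AZ\le0$ a.e. on $\Gamma\cap\{Z=0\}$. Also $\nabla_\Gamma Z=0$ a.e. on this set.

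Hence $\hat w\in\mathcal S$. But $\hat w\ge w$ and $\hat w(x_0)>w(x_0)$, which contradicts maximality. □

## 4. Existence of optimal solutions

Let $\mathcal W^{ad}=\{w(u):u\in\mathcal U^{ad}\}$, and keep the constant $M$ of the last proof. The *reduced cost* is
$$\ell(x,w,s,v)=\min\{h(x,w,u):u\in U,\ b(x,w,s,u)=v\},\qquad\min\emptyset=+\infty .$$
We abbreviate $\ell[w](x)=\ell(x,w(x),\nabla_\Gamma w(x),\partial_Aw(x))$.

**LEMMA 4.1** *The set $\mathcal W^{ad}$ is compact in $C(\overline\Omega)$. For $w\in\mathcal W^{ad}$ we have $\min\{H(w,u):w(u)=w\}=\int_\Gamma\ell[w]\,dS$.*

**Proof:** The fluxes of admissible states are bounded by $M$. So every sequence of states has a subsequence converging uniformly to some $w\in Y$. Apply Lemma 3.4(b) to $\max_ub$ and $\min_ub$. Since $U$ is connected, $\partial_Aw\in b(x,w,\nabla_\Gamma w,U)$ a.e. Measurable selection gives both claims. □

To describe oscillations at a point $x\in\Gamma$, put
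$$|s|_x^2=(\mathbf a^s\nu\cdot\nu)(\mathbf a^ss\cdot s)-(\mathbf a^ss\cdot\nu)^2,\qquad\lambda_x(s)=|s|_x+i\,\mathbf a^as\cdot\nu .$$
For the Laplacian, $\lambda_x(s)=|s|$ on $T_x$. Given a linear isomorphism $P:\mathbb R^d\to T_x$, let $\mathcal R_x$ be the operator on $\mathbb T$ with multiplier $iPk/\lambda_x(Pk)$, and $\mathcal R_x1=0$. It maps a periodic flux to the tangential gradient that this flux produces.

**Definition 4.1** *A pattern sequence at $(x,w,s,v)$ consists of mean-zero functions $t_k\in L_2(\mathbb T)$ and measurable $u_k:\mathbb T\to U$ with*
$$v+t_k-b(x,w,s+\mathcal R_xt_k,u_k)\to0\quad\text{in }L_2(\mathbb T).$$
*The relaxed cost $\ell^\sharp(x,w,s,v)$ is the infimum of $\liminf_k\int_{\mathbb T}h(x,w,u_k)\,d\xi$ over all pattern sequences.*

Constant patterns show that $\ell^\sharp\le\ell$. If $|b(x,w,\cdot,\cdot)|\le M$, we may require $|t_k|\le2M$: replace $t_k$ by $b(x,w,s+\mathcal R_xt_k,u_k)$ minus its mean.

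For a bounded Lipschitz function $F$ on $[-2M,2M]\times\mathbb R^n$, set
$$Q_xF=\inf\Big\{\int_{\mathbb T}F(t,\mathcal R_xt)\,d\xi:\ \int_{\mathbb T}t=0,\ |t|\le2M\Big\}.$$
The preceding observation gives
$$\ell^\sharp=\sup_{N\in\mathbb N}Q_xF_N,\qquad F_N(t,\sigma)=\min_{u\in U}\big\{h(x,w,u)+N|v+t-b(x,w,s+\sigma,u)|\big\}.\tag{10}$$

These quantities do not depend on $P$. Indeed, for a nonsingular integer matrix $Z$, the substitution $t(Z^\top\xi)$ shows that the infimum for $P$ is at most that for $PZ$. Moreover, $\mathcal R_x$ is unchanged by positive scaling of $P$, and depends continuously on $(x,P)$ in the $L_2$ operator norm. Density of the rational matrices proves the claim. It also follows that $Q_xF$ is continuous in $x$.

Unless stated otherwise, we take $P$ with $|Pk|_x=|k|$. Lemma 3.1(b) and mollification then give
$$\int_{\mathbb T}\exp\Big(\alpha(t+\omega\cdot\mathcal R_xt)-\frac{\alpha^2}{2d}|\mathcal R_xt|_x^2\Big)d\xi\ge1\tag{11}$$
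for all bounded mean-zero $t$, all $\alpha\in\mathbb R$ and all $\omega\in\mathbb R^n$.

**LEMMA 4.2** *Let $M>0$ be arbitrary. Let $F(x,t,\sigma)$ be measurable in $x$, bounded, and uniformly Lipschitz in $(t,\sigma)\in[-2M,2M]\times\mathbb R^n$. Then*
$$\inf\Big\{\liminf_k\int_\Gamma F(x,t_k,Tt_k)\,dS:\ |t_k|\le2M,\ t_k\rightharpoonup^*0\Big\}=\int_\Gamma Q_xF(x,\cdot)\,dS .$$

**Proof:** Functions with a fixed bound and Lipschitz constant form a compact convex set in the norm $\sup|F|/(1+|\sigma|)$. Both sides are continuous under $L_2(\Gamma)$-convergence of $x\mapsto F(x,\cdot)$ in this norm. We may therefore assume that this map is continuous.

Consider the chart at $x_0$, and let $P$ be the inverse of $D\theta(0)^\top|_{T_{x_0}}$. From $j(0)\mathbf B^\top\nu(x_0)=-e_n$ one computes $j(0)\lambda_{x_0}(Pk)=|k|+i\tau\cdot k$. Hence $\mathcal R_{x_0}=j(0)PR_\tau$.

Let $\varepsilon>0$. For a cube $D$ in a sufficiently small neighbourhood of $0$, put $\tilde t_k=\chi_D\,t_k\circ\theta$. Apply Lemma 3.2 with exponent $2$ to $\chi_{\theta(D)}t_k$. With (5) and the continuity of $j$ and $D\theta$, this gives
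$$\limsup_k\|(Tt_k)\circ\theta-\mathcal R_{x_0}\tilde t_k\|_{L_2(D)}\le C\varepsilon|D|^{1/2}.\tag{12}$$

Cover $\Gamma$, up to measure $\varepsilon$, by finitely many disjoint sets $\theta_i(D_i)$ of this kind. Here $\theta_i$ is a chart at $x_i$, and $D_i$ is an axis-parallel cube of side $1/m_i$, $m_i\in\mathbb N$. We take the neighbourhoods so small that $F(x,\cdot)$, $Q_xF(x,\cdot)$ and $j$ vary in them by at most $\varepsilon$. By (12), $\int_\Gamma F(x,t_k,Tt_k)$ differs by at most $C\varepsilon+o(1)$ from
$$\sum_i\frac{|\theta_i(D_i)|}{|D_i|}\int_{D_i}F(x_i,\tilde t_k^{\,i},\mathcal R_{x_i}\tilde t_k^{\,i})\,d\xi .$$

By (5), we may replace $\tilde t_k^{\,i}$ by its $1/m_i$-periodic extension from $D_i$, at a cost of $o(1)$. The mean of this extension tends to $0$. After subtracting it and rescaling by a factor tending to $1$, we see that the average over $D_i$ is at least $Q_{x_i}F(x_i,\cdot)-o(1)$. This proves "$\ge$".

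For "$\le$", take $\varepsilon$-optimal functions $t^i$ for $Q_{x_i}F(x_i,\cdot)$. Set $t_k(\theta_i(\xi))=t^i(km_i\xi)$ on $D_i$, and $t_k=0$ elsewhere. By (5), the average over $D_i$ tends to $\int_{\mathbb T}F(x_i,t^i,\mathcal R_{x_i}t^i)$. □

We can now prove the main result.

**THEOREM 4.1** *Assume (A1)–(A6). For every $w\in\mathcal W^{ad}$,*
$$\min\big\{\liminf_kH(w(u_k),u_k):\ w(u_k)\to w\text{ in }C(\overline\Omega)\big\}=\int_\Gamma\ell^\sharp[w]\,dS.\tag{13}$$
*Moreover, the following statements are equivalent.*

*(i) Problem (1)–(3) is solvable for every lower semicontinuous $G:C(\overline\Omega)\to(-\infty,+\infty]$.*

*(ii) Problem (1)–(3) is solvable for every continuous $G:C(\overline\Omega)\to\mathbb R$.*

*(iii) $\ell^\sharp[w]=\ell[w]$ a.e. on $\Gamma$ for every $w\in\mathcal W^{ad}$.*

**Proof:** Let $F_N(x,t,\sigma)$ be the function in (10), formed with the boundary values of $w$. Lemma 4.2 applies to it after subtraction of the integrable function $F_N(x,0,0)$.

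Suppose that $w_k=w(u_k)\to w$. Then $t_k=\partial_A(w_k-w)$ is bounded by $2M$ and tends weakly to $0$. By Lemma 2.1(c), (A3) and (A5),
$$H(w_k,u_k)\ge\int_\Gamma F_N(x,t_k,Tt_k)\,dS-o(1).$$
Lemma 4.2, (10) and monotone convergence give "$\ge$" in (13).

Conversely, Lemmas 4.2 and 2.1(c) provide functions $t_N$ with $|t_N|\le2M$ and
$$\|Kt_N\|_\infty+\|\nabla_\Gamma Kt_N-Tt_N\|_p\le\frac1N,\qquad\int_\Gamma F_N(x,t_N,Tt_N)\le\int_\Gamma\ell^\sharp[w]+\frac1N .$$
Let $u_N$ be a measurable minimizer in $F_N(x,t_N,Tt_N)$, and put $\hat w_N=w+Kt_N$. Because of the factor $N$ in (10), the residual $\partial_A\hat w_N-b(x,\hat w_N,\nabla_\Gamma\hat w_N,u_N)$ tends to $0$ in $L_1$. It is uniformly bounded, so it tends to $0$ in $L_p$. By (9), $w(u_N)\to w$. Finally, (A3) gives $\limsup H(w(u_N),u_N)\le\int_\Gamma\ell^\sharp[w]$, and (13) is proved.

If (iii) holds, then $J(w)=\int_\Gamma\ell[w]$ is lower semicontinuous on $\mathcal W^{ad}$ by (13). Lemma 4.1 yields (i). Clearly (i) implies (ii).

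Suppose that (iii) fails at $\bar w$, so that $c:=\int_\Gamma\ell^\sharp[\bar w]<J(\bar w)$. By (13), the bounded nondecreasing function
$$\omega_0(\rho)=c-\inf\{J(w):w\in\mathcal W^{ad},\ \|w-\bar w\|_\infty\le\rho\}$$
tends to $0$ as $\rho\downarrow0$. Put $\omega(\rho)=\rho+\rho^{-1}\int_\rho^{2\rho}\omega_0$ and $\omega(0)=0$. Then $G(w)=\omega(\|w-\bar w\|_\infty)$ is continuous. Every admissible pair has $\Phi>c$, whereas $\inf\Phi=c$ by (13). Thus (ii) fails. □

**Remark 1:** If $h=0$, then (iii) always holds. If $b$ does not depend on $s$ and $\ell$ is convex in $v$, then (iii) follows from Jensen's inequality and the lower semicontinuity of $\ell$. These cases contain the earlier theorems named in the introduction. Statement (i) also allows closed state constraints, provided they are feasible.

For $n=2$ the criterion becomes local. Let $e$ be a continuous tangent field with $|e(x)|_x=1$. We identify $(s,v)=(\sigma e,v)$ with the complex number
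$$Z=\sigma+i\big(v-\sigma\,\mathbf a^ae\cdot\nu\big).$$
For the Laplacian, $Z$ is the tangential derivative plus $i$ times the normal derivative.

**THEOREM 4.2** *Assume (A1)–(A5) with $n=2$. Let $U$ be a nondegenerate interval and let $b$ be strictly monotone in $u$. Then (1)–(3) is solvable for every $f$ as in (A6) and every continuous $G$ if and only if, for a.e. $x$ and all $w\in\mathbb R$, the function $Z\mapsto\ell(x,w,Z)$ is subharmonic in the interior of $D=\{Z:\ell(x,w,Z)<\infty\}$.*

**Proof:** The set $D$ is the closed region between two disjoint continuous graphs. The function $\ell(x,\cdot,\cdot)$ is continuous where it is finite, and $\ell(x,w,\cdot)$ is bounded on $D$.

*Sufficiency.* Fix $(x,w)$ and $M$ with $|b(x,w,\cdot,\cdot)|\le M$. Take a pattern sequence at $Z_0=(s,v)\in D$ with $|t_k|\le2M$, and let $Z_k(\xi)$ correspond to $(s+\mathcal R_xt_k,v+t_k)$. The Fourier coefficients of $Z_k-Z_0$ at nonpositive frequencies vanish. Thus $Z_k$ is the boundary function of a holomorphic function in the unit disc, with value $Z_0$ at the centre and with range in the strip $\{|v|\le3M\}$.

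Pass to a subsequence along which the costs tend to their lower limit. The $Z_k$ are bounded in $L_2$, so we may assume that their distributions converge to a probability measure $\pi$. Since the residuals tend to zero, $\pi$ is supported in $D$ and the costs tend to $\int\ell\,d\pi$.

Let $\chi$ map the strip $\{|v|<4M\}$ conformally onto the unit disc. The closure of $\chi(D)$ is a closed Jordan domain. Its Riemann map $\phi$ onto the closed unit disc is a homeomorphism, and by Mergelyan's theorem it is a uniform limit of polynomials $p_i$.

For $r<1$, the function $g_r(z)=\ell((\phi\circ\chi)^{-1}(rz))$ is subharmonic near the closed unit disc. Taking the maximum with $C\log|z|-C'$, we extend it from this disc to a continuous subharmonic function on $\mathbb C$. The mean value inequality gives
$$g_r(p_i(\chi(Z_0)))\le\int_{\mathbb T}g_r(p_i(\chi(Z_k)))\,d\xi .$$
Let $k\to\infty$, then $i\to\infty$, and then $r\to1$. We obtain $\ell(Z_0)\le\int\ell\,d\pi$. Hence $\ell^\sharp=\ell$ on $D$, and Theorem 4.1 applies.

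*Necessity.* We first show that, for smooth $\varphi$ and $u\in\mathcal U^{ad}$, there are $f_k\in L_\infty(\Omega)$ whose states $w_k$ for the control $u$ satisfy
$$(w_k,\nabla_\Gamma w_k)\to(\varphi,\nabla_\Gamma\varphi)\quad\text{a.e. on }\Gamma.\tag{14}$$
Let $\rho$ be a $C^1$ defining function of $\Omega$. Choose smooth $g_k$ converging boundedly a.e. on $\Gamma$ to $(b(x,\varphi,\nabla_\Gamma\varphi,u)-\partial_A\varphi)/\partial_A\rho$. Put $\varphi_k=\varphi+g_k\rho_k$, where $\rho_k$ is smooth and sufficiently close to $\rho$ in $C^1$. Then $\varphi_k\to\varphi$ in $C^1(\Gamma)$, and the boundary residual of $\varphi_k$ tends to $0$ boundedly a.e. Set $f_k=A\varphi_k$.

By (9), $z_k=w_k-\varphi_k\to0$ uniformly. The fluxes $t_k=\partial_Az_k$ are therefore bounded and tend weakly to $0$. Let $\pi$ be a limit distribution of $(x,t_k,Tt_k)$ under normalized surface measure. By (A5) and Lemma 2.1(c), it is supported in $\{(x,t,s):s\in T_x,\ |t|\le L|s|\}$. Lemma 4.2 and (11) give
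$$\int\exp\big(\alpha t-\alpha^2|s|_x^2/2\big)\,d\pi\ge1 .$$
On the support of $\pi$ the integrand is bounded independently of $\alpha$, and it tends to $\chi_{\{s=0\}}$ as $\alpha\to\infty$. Hence $\nabla_\Gamma z_k\to0$ in measure, and (14) holds for a subsequence.

Now call $(w,\sigma,u)$ *bad at $x$* if $(\sigma e,b(x,w,\sigma e,u))$ is the centre $Z_0$ of a closed disc in the interior of $D$ such that $\ell(Z_0)$ exceeds the mean of $\ell$ over the boundary circle. The bad triples form an open set. If $r$ is the radius of the disc, the pattern $Z_0+r\exp(2\pi i\xi)$ shows that $\ell^\sharp(Z_0)<\ell(Z_0)$.

Suppose that the subharmonicity condition fails. Then some open box with rational vertices is bad at all points of a set $E$ of positive outer measure. Choose $x_0$ such that every neighbourhood of $x_0$ meets $E$ in positive outer measure. Choose an affine $\varphi$ and a constant $u$ whose triple at $x_0$ lies in the box. By (14), condition (iii) fails for some $f_k$. Theorem 4.1 then gives a continuous $G$ for which there is no solution. □

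In arbitrary dimension, (11) yields a condition that can be checked by differentiation.

**THEOREM 4.3** *Assume (A1)–(A6), let $U$ be an interval, and let $b=b_1(x,w)u+b_2(x,w,s)$. Suppose that $b_2$ is differentiable in $s$ and that, for some $\kappa>0$,*
$$|b_2(x,w,s+\sigma)-b_2(x,w,s)-\nabla_sb_2(x,w,s)\cdot\sigma|\le\frac\kappa2|\sigma|_x^2\qquad(s,\sigma\in T_x).$$
*If $h$ is of class $C^2$ in $u$ and*
$$h_{uu}\ge(n-1)\,\kappa\,|b_1|\,|h_u|,\tag{15}$$
*then (1)–(3) is solvable for every lower semicontinuous $G$.*

**Proof:** Fix $(x,w,s)$ and $v=b_1u_0+b_2(s)$ with $u_0\in U$. If $b_1=0$, then $\ell=\min_Uh\le\ell^\sharp$. Otherwise put $c=d\kappa|b_1|$, take a pattern sequence with bounded $t_k$, and write $\sigma_k=\mathcal R_xt_k$. For $\alpha=\pm d\kappa$,
$$\alpha b_1(u_k-u_0)\ge\alpha\big(t_k-\nabla_sb_2(s)\cdot\sigma_k\big)-\frac{\alpha^2}{2d}|\sigma_k|_x^2-\varepsilon_k,$$
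where $\varepsilon_k$ is bounded and tends to $0$ in $L_2$. By (11), $\liminf\int_{\mathbb T}e^{\pm c(u_k-u_0)}\ge1$ for both signs.

Condition (15) says that $h$ is convex both as a function of $e^{cu}$ and as a function of $e^{-cu}$. Choosing the sign of $h_u(u_0)$, we get
$$h(u)\ge h(u_0)+c^{-1}|h_u(u_0)|\big(e^{\pm c(u-u_0)}-1\big).$$
Hence $\liminf\int_{\mathbb T}h(u_k)\ge h(u_0)=\ell$, and Theorem 4.1 applies. □

**Remark 2:** For $h=u^2$, condition (15) reads $(n-1)\kappa|b_1|\max_U|u|\le1$. If $b_2$ is not constant in $s\in T_x$, then $\{(s,v):\ell<\infty\}$ is not convex. The theorem is therefore not a consequence of convex lower semicontinuity.

**Remark 3:** The dependence on the dimension is real. On any domain satisfying (A1), take
$$A=-\Delta+1,\quad f=0,\quad U=[-1,1],\quad b=u+\beta(s),\quad\beta(s)=1-e^{-|s|^2/2},\quad h=e^{cu}.$$
Here $\kappa=1$, the state $w=0$ is admissible, and $\ell=\exp(c(v-\beta(s)))$ on its domain. In particular $\ell$ is convex in $v$.

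For $n=2$ and $c\ge1$, Theorem 4.3 gives existence. For $0<c<1$ we have $\Delta\ell(0)=c^2-c<0$. A small circle then gives $\ell^\sharp[0]<\ell[0]$, so some continuous $G$ admits no solution. Thus the constant in (15) is sharp in the plane.

Now let $n\ge3$ and $c=1$. Then $\ell$ is subharmonic on every plane parallel to the $v$-axis, within the interior of its domain. Put $\vartheta_1=2\pi\xi_1$, $\vartheta_2=2\pi\xi_2$, $\vartheta_3=-\vartheta_1-\vartheta_2$ and $t=\eta\sum_i\cos\vartheta_i$. Then $\sigma=\mathcal R_xt=-\eta\sum_i\omega_i\sin\vartheta_i$, where $\omega_1,\omega_2$ are orthonormal and $\omega_3=-(\omega_1+\omega_2)/\sqrt2$. One finds
$$\int t^2=\int|\sigma|^2,\qquad\int t^3=\tfrac32\eta^3,\qquad\int t|\sigma|^2=\eta^3/\sqrt2 .$$
For small $\eta>0$, the pattern $u=t-\beta(\sigma)$ takes values in $U$ and has cost
$$\int_{\mathbb T}e^u\,d\xi=1-\frac{\sqrt2-1}{4}\,\eta^3+O(\eta^4)<1=\ell[0].$$
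So with $c=1$ these data give a solvable problem for every continuous $G$ if $n=2$, but not if $n\ge3$.

## 5. Concluding remarks

For $n\ge3$ the criterion of Theorem 4.1 is exact, but it involves a cell problem. We do not know a local condition equivalent to it. Nor do we know the best factor in (15). Theorem 4.3 and Remark 3 show only that $n-1$ is sufficient and that $1$ is not.

Two restrictions should be noted. The function $b$ is bounded in the tangential gradient, which is what keeps the fluxes bounded; linear growth is not treated. Also, the control cost is an integral. Convex functionals $H$ of non-integral type, which Theorem 4.1 of Eppler and Unger (1997) admits for affine $b$ without gradient dependence, are not covered.
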